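# Minimax rates for the index of a non-monotone individualized treatment regime at every level of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-index treatment difference model of Ghosh, Ma, Zhu and Wang (2021), in which only one of the propensity score model and the baseline outcome model has to be correct. Their root-$n$ theorem for the index assumes a twice differentiable link and a smooth covariate distribution. We allow a Hölder link of any order $s>0$, and we assume no smoothness of the covariate density or of the misspecified nuisance function. We construct doubly robust estimators of the index with risk $n^{-\psi(s)+o(1)}$, where $\psi(s)=1/2$ for $s\ge 1/2$, $\psi(s)=s$ for $1/4\le s\le 1/2$, and $\psi(s)=4s/(4s+3)$ for $s\le 1/4$. We prove that this exponent is minimax for every $s$ as soon as one covariate is binary. For $s>1/2$ we also obtain a normal limit. A treatment threshold near which the link has smoothness $\alpha>1$ is then located at the optimal rate $n^{-\alpha/(2\alpha+1)}$.

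## 1 Introduction

A treatment that helps one patient may harm another. An individualized treatment regime uses a patient's covariates to choose between treatments, and the best regime treats those whose conditional treatment difference is positive. When this difference depends on one linear score of the covariates, learning the regime amounts to learning the score and the thresholds at which the difference changes sign. This paper asks how accurately that can be done at a single decision point.

Regimes are commonly estimated by modelling the outcome or the treatment contrast (Murphy, 2003; Qian and Murphy, 2011), or by maximizing an estimated value (Zhang et al., 2012). Index models for the contrast were studied by Fan et al. (2017) for monotone links, and by Song et al. (2017) and Liang and Yu (2022) for smooth links. The work closest to ours is Ghosh et al. (2021). Their Theorem 1 gives a doubly robust, root-$n$ normal estimator of the index, and their Theorem 2 deduces the rate $n^{-2/5}$ for the thresholds. Both require two derivatives of the link and of a density-weighted conditional mean of the covariates.

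Similar assumptions appear in ordinary single-index regression. The root-$n$ results of Hristache et al. (2001) and Kuchibhotla and Patra (2020) use two derivatives of the link. Rougher links can be handled when the design satisfies a linearity or symmetry condition (Li and Duan, 1989; Lanteri et al., 2022). Selection into treatment generally destroys such conditions. For rough links under a general design, the guarantees we know of are the rate $n^{-1/3}$ under monotonicity (Balabdaoui et al., 2019) and the rate $n^{-s/(2s+1)}$ for the whole regression function (Gaïffas and Lecué, 2007).

We show that the minimax exponent for the index is

$$
\psi(s)=\begin{cases}1/2,& s\ge 1/2,\\ s,& 1/4\le s\le 1/2,\\ 4s/(4s+3),& 0<s\le 1/4.\end{cases}\tag{1}
$$

The upper bound allows continuous and binary covariates. The lower bound requires at least one binary covariate, as is usual in medical data. The exponent exceeds $s/(2s+1)$ for every $s$. Its second elbow marks a change of method: balancing weights attain it for $s\ge1/4$, and a statistic built from groups of four patients attains it for $s<1/4$. The lower bound rests on two priors that no group of three patients can distinguish. We also obtain root-$n$ normality with no derivative of the link, and the threshold rate $n^{-2/5}$ with two derivatives only near the threshold.

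Several ingredients come from earlier work. Minimax balancing weights and their augmentation are due to Kallus (2020) and Hirshberg and Wager (2021). Recovering an index from integrals of the regression function goes back to Stoker (1986), and our contrasts are pairwise differences in the sense of Honoré and Powell (2005). Four-sample statistics and the matching of three moments occur in the conditional independence tests of Canonne et al. (2018). Our lower bound follows the mixture method of Robins et al. (2009) and Kennedy et al. (2024). Moment matching under a rough design was used for variance estimation by Aronow and Lopatto (2026).

Section 2 presents the model and the estimators. Section 3 states the results, and Section 4 describes what remains open. The proofs are in the Supplementary Material.

## 2 Model and Estimation

Let $Y_1,Y_0$ be the potential outcomes, $A\in\{0,1\}$ the treatment, and $X=(Z,W)\in\mathbb R\times\mathbb R^k$ the covariates, with $k\ge1$ fixed. We normalize the index vector as $\beta=(1,\theta^T)^T$ and write $T_\theta(x)=z+\theta^Tw$. The model is

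$$
\tau(X):=E(Y_1-Y_0\mid X)=Q\{T_{\theta_0}(X)\},\tag{2}
$$

with $Q$ unknown and not necessarily monotone.

**Assumption 1.** The observed outcome is $Y=AY_1+(1-A)Y_0$.

**Assumption 2.** $A$ is independent of $(Y_0,Y_1)$ given $X$.

Write $\pi_0(x)=P(A=1\mid X=x)$ and $\mu_0(x)=E(Y_0\mid X=x)$. We use only patients whose covariates lie in a known box. After centring and rescaling, this box is

$$
\mathcal X=[-5,5]\times\mathcal W,\qquad \mathcal W=\mathcal W_1\times\dots\times\mathcal W_k,
$$

where each $\mathcal W_j$ is $[0,1]$ or $\{0,1\}$. Patients outside $\mathcal X$ contribute zero to every sum below, and supremum norms are taken over $\mathcal X$. Let $\nu_W$ be the uniform probability on $\mathcal W$, and let $\nu=dz\times\nu_W$ on $\mathcal X$.

Put $\Theta=\{\theta:|\theta|_1\le1\}$ and fix constants $0<c_0<1/2$ and $C_0\ge1$. For $0<s\le1$, let $\mathcal Q_s$ be the set of functions on $[-6,6]$ with $|q|\le C_0$ and $|q(t)-q(t')|\le C_0|t-t'|^s$. Smoother links are covered by $s=1$. Set $\mathcal F=\{q(T_\theta):q\in\mathcal Q_s,\ \theta\in\Theta\}$.

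The data are three independent samples, each of $n$ independent copies of $(X,A,Y)$. The first provides working fits $\hat\pi$ and $\hat\mu$, with values in $[c_0,1-c_0]$ and $[-C_0,C_0]$. Define

$$
\varepsilon_\pi=\|\hat\pi-\pi_0\|_\infty,\qquad \varepsilon_\mu=\|\hat\mu-\mu_0\|_\infty,\qquad \varepsilon=\min(\varepsilon_\pi,\varepsilon_\mu).
$$

If one of two regular parametric working models is correct, then $\varepsilon=O_p(n^{-1/2})$. Following Ghosh et al. (2021), let

$$
R=\frac{\{A-\hat\pi(X)\}\{Y-\hat\mu(X)\}}{\hat\pi(X)\{1-\hat\pi(X)\}},\qquad D=\frac{A}{\hat\pi(X)},\qquad \rho=\frac{\pi_0}{\hat\pi}.
$$

We have $R-D\tau=(A-\hat\pi)(Y-\hat\mu-A\tau)/\{\hat\pi(1-\hat\pi)\}$. Hence, given the first sample,

$$
E(D\mid X)=\rho,\qquad E(R-D\tau\mid X)=\frac{(\pi_0-\hat\pi)(\mu_0-\hat\mu)}{\hat\pi(1-\hat\pi)}=O(\varepsilon).\tag{3}
$$

**The balancing estimator.** We first estimate the signed measure $\tau\nu$, using the second sample. For numbers $y_1,\dots,y_n$, let $[y]$ be the measure with mass $y_i/n$ at $X_i$. For a finite signed measure $M$ on $\mathcal X$ and a weight vector $v$, define

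$$
\|M\|_*=\int_{\mathbb R^{k+1}}\Big|\int e^{\mathrm i\omega^Tx}\,dM(x)\Big|\frac{d\omega}{(1+|\omega|)^{k+2}},\qquad I(v)=\sup_{F\in\mathcal F}\|[vF]-F\nu\|_* .
$$

Products such as $vF$ are taken patient by patient. Let $v$ minimize $I(v)$, and let $v'$ minimize $I(v'A)$, both over $[0,c_0^{-2}]^n$. We take the minimizers of least Euclidean norm. Put

$$
M_1=[vR],\qquad M_2=[v'A(Y-\hat\mu)],\qquad \hat I=I(vD).
$$

The estimate $M_1$ is accurate when $\hat\pi$ is, and $M_2$ is accurate when $\hat\mu$ is. We combine them by a limited translation, in the spirit of Efron and Morris (1971):

$$
\hat M=M_1+\min\Big(1,\frac{\hat I}{\|M_2-M_1\|_*}\Big)(M_2-M_1),\qquad
(\hat\theta,\hat q)\in\mathop{\arg\min}_{\Theta\times\mathcal Q_s}\|\hat M-q(T_\theta)\nu\|_* .\tag{4}
$$

**The four-point estimator.** Let $b=n^{-4/(4s+3)}$, and let $\Theta_n\subset\Theta$ be a $b$-net for $|\cdot|_1$ with $O(b^{-k})$ points. Fix a candidate $\theta\in\Theta_n$, a competitor $\vartheta\in\Theta_n$, and integers $1\le m\le1/b$ and $|j|\le3/b$. On the second sample, put $N_i=\lfloor T_\vartheta(X_i)/b\rfloor$ and

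$$
H_{il}=1\{|T_\theta(X_i)-T_\theta(X_l)|\le2b\}\;1\{\lfloor N_l/m\rfloor-\lfloor N_i/m\rfloor=j\}\;(R_iD_l-R_lD_i).
$$

This contrast has mean close to zero when the candidate is correct. Summing over distinct indices, define

$$
S(\theta;\vartheta,m,j)=\frac{(n-4)!}{n!\,b^3}\sum_{i_1,i_2,i_3,i_4}1\{N_{i_1}=N_{i_3}\}H_{i_1i_2}H_{i_3i_4},
$$

$$
\hat\theta\in\mathop{\arg\min}_{\theta\in\Theta_n}\ \max_{\vartheta,m,j}S(\theta;\vartheta,m,j).\tag{5}
$$

**A one-step update.** For $s>1/2$ we update (4) on the third sample. If $\hat I\le n^{-1/4}$, set $(B,Y^*)=(1,R)$. Otherwise set $(B,Y^*)=(A,Y-\hat\mu)$. Fix $\phi\in C_c^\infty(-2,2)$, and let $\bar w$ and $\Sigma_W$ be the mean and covariance of $\nu_W$. Put

$$
\hat F=\hat q(T_{\hat\theta}),\qquad \hat g(x)=\phi\{T_{\hat\theta}(x)\}(w-\bar w),\qquad \hat J=-\Sigma_W\int\phi'\hat q .
$$

From the second sample, form a histogram estimate of the $\nu$-density of $P(X\in\cdot\,,B=1)$, with cells of side about $n^{-1/(k+2)}$. Truncate it to $[c_0^2,C_0]$ and call its reciprocal $\bar u$. Let $u\in[0,c_0^{-2}]^n$ minimize

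$$
\Big[\frac1n\sum_i\{u_i-\bar u(X_i)\}^2\Big]^{1/2}+\sqrt n\sup_{F}\Big|\frac1n\sum_iu_iB_i\{\hat g(F-\hat F)\}(X_i)-\int\hat g(F-\hat F)\,d\nu\Big|,\tag{6}
$$

where the supremum is over $F\in\mathcal F$ with $\|F-\hat F\|_\infty\le1/\log n$. The update is

$$
\tilde\theta=\hat\theta+\hat J^{-1}\frac1n\sum_iu_iB_i\,\hat g(X_i)\{Y_i^*-\hat F(X_i)\}.\tag{7}
$$

**Algorithm.**

*Step 1.* Compute $\hat\pi$ and $\hat\mu$ from the first sample.

*Step 2.* Compute $\hat\theta$ from (4) if $s\ge1/4$, and from (5) if $s<1/4$.

*Step 3.* If $s>1/2$, compute $\tilde\theta$ from (7).

*Step 4.* To locate a threshold in an interval $\mathcal J$ where the link has smoothness $\alpha$, divide $\mathcal J$ into equal cells of length $h\asymp n^{-1/(2\alpha+1)}$. Write $\hat T_i=T_{\hat\theta}(X_i)$ for the third sample. On each cell, let $\hat Q$ be the polynomial of degree less than $\alpha$ such that

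$$
\sum_{i:\ \hat T_i\text{ in the cell}}g(\hat T_i)\{R_i-D_i\hat Q(\hat T_i)\}=0
$$

for all polynomials $g$ of degree less than $\alpha$. Recommend treatment where $\hat Q>0$.

## 3 Theoretical Properties

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Regularity Conditions.**

(C1) $\theta_0\in\Theta$, and on $\mathcal X$ the law of $X$ has a $\nu$-density $f$ with $c_0\le f\le C_0$.

(C2) On $\mathcal X$, $c_0\le\pi_0\le1-c_0$ and $E(e^{|Y|/C_0}\mid X,A)\le2$.

(C3) The restriction of $Q$ to $[-6,6]$ belongs to $\mathcal Q_s$.

(C4) $\int_{-1}^1\{Q(t+a)-Q(t)\}^2dt\ge c_0a^2$ for all $|a|\le3$.

The functions $f$, $\pi_0$ and $\mu_0$ may be discontinuous everywhere, and the conditions place no restriction outside $\mathcal X$. Condition (C1) bounds a joint density on one box, whereas Ghosh et al. (2021) bound the density of the index on its whole support. Neither requirement implies the other.

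Condition (C4) identifies the index. It holds for some $c_0$ if $Q$ is continuous, is not constant on $(-1,1)$, and differs on $[-1,1]$ from each of its translates by $0<|a|\le3$. For small $a$, integrate $Q(\cdot+a)-Q$ against $\phi\in C_c^\infty(-1,1)$ with $\int\phi'Q\ne0$ and apply the Cauchy–Schwarz inequality. For the remaining $a$, use compactness.

In Lemmas 1 and 2 and Theorem 1, expectations are conditional on the first sample, and constants depend only on $(s,k,c_0,C_0)$. Define

$$
r_n=\begin{cases}n^{-1/2},& s>1/2,\\ n^{-1/2}\log n,& s=1/2,\\ n^{-s},& 1/4\le s<1/2,\\ n^{-4s/(4s+3)}\log^3n,& s<1/4.\end{cases}
$$

**Lemma 1.** (a) Under (C1), (C3) and (C4), $\|\{q(T_\theta)-\tau\}\nu\|_*\ge c|\theta-\theta_0|$ for all $\theta\in\Theta$ and $q\in\mathcal Q_s$.

(b) Let $s\ge1/4$. If the pairs $(\xi_i,X_i)$ are independent, not necessarily identically distributed, and $|\xi_i|\le1$, then $E\sup_{F\in\mathcal F}\|[\xi F]-E[\xi F]\|_*\le Cr_n$.

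**Lemma 2.** Assume (C1)–(C4) with $s<1/4$, and let $\theta^*\in\Theta_n$ satisfy $|\theta^*-\theta_0|_1\le b$. For large $n$:

(a) $\max_{\vartheta,m,j}ES(\theta^*;\vartheta,m,j)\le C(b^s+\varepsilon)^2$.

(b) $\max_{m,j}ES(\theta;\theta^*,m,j)\ge c|\theta-\theta^*|^2-C(b^s+\varepsilon)^2$ for every $\theta\in\Theta_n$.

(c) $E\max_{\theta,\vartheta,m,j}|S-ES|\le Cb^{2s}\log^6n$.

**Theorem 1.** Under (C1)–(C4), the estimator in Step 2 satisfies, for all $n\ge4$,

$$
E|\hat\theta-\theta_0|\le C(r_n+\varepsilon).
$$

Only the smaller nuisance error enters the bound, and the estimator does not need to know which one it is. The next lemma provides the priors for the matching lower bound.

**Lemma 3.** Let $K\ge4$ be even, and let $p_i$, $i\in\mathbb Z$, be independent and uniform on $[1/2,3/4]$. There are uniformly bounded random sequences $m^0$ and $m^1$ with the following properties.

(a) $m^0_{2l}=m^0_{2l+1}$ and $m^1_{2l+1}=1+m^1_{2l+2}$ for all $l$.

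(b) Each sequence $(p_i,m^h_i)_i$, $h=0,1$, is finitely dependent: its restrictions to index sets more than a fixed distance apart are independent.

(c) With $u^h_i=p_im^h_i$, we have $EF(p,u^0)=EF(p,u^1)$ for every monomial $F$ of degree at most three. The same holds for every monomial of degree at most $K-1$ whose degree in $u$ is at most one.

**Theorem 2.** Suppose that $\mathcal W_1=\{0,1\}$, $c_0\le1/100$ and $C_0\ge2$. Let $\mathcal P_s$ be the set of laws satisfying (2) and (C1)–(C4) for which $X$ is uniform on $\mathcal X$ and $\mu_0=0$. For every $\xi>0$ there is $c>0$ such that, for all large $n$,

$$
\inf_{\check\theta}\sup_{P\in\mathcal P_s}E_P|\check\theta-\theta_0|\ \ge\ c\begin{cases}n^{-1/2},& s\ge1/2,\\ n^{-s-\xi},& 1/4\le s<1/2,\\ n^{-4s/(4s+3)},& s<1/4.\end{cases}
$$

The infimum is over all estimators based on the three samples.

Thus (1) is the minimax exponent over $\mathcal P_s$. It remains so over any larger class that satisfies (C1)–(C4) and admits fits with $E\varepsilon\le Cn^{-1/2}$.

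In $\mathcal P_s$ both $f$ and $\mu_0$ are known. If $\pi_0$ were known as well, $[R/f]$ would estimate $\tau\nu$ at rate $n^{-1/2}$, and Lemma 1(a) would give that rate for the index at every $s$. The slower rates are therefore the cost of leaving the propensity score unmodelled.

**Theorem 3.** Assume (C1)–(C4) with $s>1/2$, and let $\int\phi'Q\ne0$. Suppose that $(\hat\pi,\hat\mu)=(\pi_{\hat\eta},\mu_{\hat\eta})$ for parametric models whose first two derivatives in $\eta$ are bounded on $\mathcal X$, and that $\sqrt n(\hat\eta-\eta_0)\to N(0,V_\eta)$ in distribution. If $\pi_{\eta_0}=\pi_0$ or $\mu_{\eta_0}=\mu_0$, then

$$
\sqrt n(\tilde\theta-\theta_0)\to N\{0,\,J^{-1}(V_0+\Gamma V_\eta\Gamma^T)J^{-1}\}
$$

in distribution. Here $J=-\Sigma_W\int\phi'Q$ and

$$
V_0=\operatorname{cov}\{u^*Bg\,(Y^*-\tau)\},\qquad \Gamma=E(u^*Bg\,\partial Y^*/\partial\eta^T),
$$

with $g=\phi(T_{\theta_0})(w-\bar w)1_{\mathcal X}$ and $u^*=1/\{fP(B=1\mid X)\}$. The pair $(B,Y^*)$ is evaluated at $\eta_0$. It equals $(1,R)$ if $\pi_{\eta_0}=\pi_0$ almost everywhere on $\mathcal X$, and $(A,Y-\mu_0)$ otherwise.

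Condition (C4) ensures that a suitable $\phi$ exists. Theorem 3 covers nowhere differentiable links, and also some smooth cases that Theorem 1 of Ghosh et al. (2021) does not. With a correct propensity model, the matrix inverted in their theorem is

$$
\int Q(t)\,\frac{d}{dt}\{\operatorname{cov}(W\mid T_{\theta_0}=t)f_T(t)\}\,dt,
$$

where $f_T$ is the density of the index. This matrix is zero when $Q$ is even and $X$ is symmetric about the origin. Their example $Q(t)=t^2-2$ with Gaussian covariates is of this kind, and it satisfies (C1)–(C4) after rescaling $W$.

**Theorem 4.** Assume (C1)–(C4) and $\varepsilon=O_p(n^{-1/2})$. Let $\mathcal J\subset(-4,4)$ be a compact interval on a neighbourhood of which $Q$ is Hölder of order $\alpha>1$. Suppose that $Q$ has a single root $t_0$ in $\mathcal J$, lying in the interior, with $Q'(t_0)\ne0$. If $\psi(s)>\alpha/(2\alpha+1)$, as is always the case for $s\ge1/2$, then

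$$
\sup\{|t-t_0|:\ t\in\mathcal J,\ \hat Q(t)Q(t)\le0\}=O_p\big(n^{-\alpha/(2\alpha+1)}\big).
$$

In particular, the rate $n^{-2/5}$ holds with two bounded derivatives near the threshold and any Hölder order above $2/5$ elsewhere. Smoother links give faster rates. By the two-point argument of Stone (1980), recalled in Section A.7, these rates cannot be improved even when the index is known.

## 4 Discussion

We have determined the minimax exponent for the index at every Hölder smoothness, for designs containing a binary covariate. The bounds agree up to constants for $s>1/2$, and up to logarithms for $s=1/2$ and $s<1/4$. For $1/4\le s<1/2$ they agree up to a factor $n^{o(1)}$. When all covariates are continuous, Theorem 1 still holds, but we have not shown that it is sharp for $s<1/2$.

The estimators use $s$, $c_0$, $C_0$ and the box $\mathcal X$, and they search over $\Theta$. They are designed to establish rates, and we have not studied them numerically. We make no efficiency claim for $\tilde\theta$, and we have not treated inference on the value of the regime.

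## Supplementary Material

### A.1 Proof of Lemma 1

(a) Fourier inversion gives, for $g\in C_c^\infty(\mathbb R^{k+1})$,

$$
\Big|\int g\,dM\Big|\le C_g\|M\|_*,\tag{A.1}
$$

where $C_g$ is at most a constant times the sum of the $L_1$ norms of the derivatives of $g$ up to order $k+2$.

Suppose the claim fails. Then there are true pairs $(\theta_{0l},Q_l)$ and candidates $(\theta_l,q_l)$, with $\delta_l=\theta_{0l}-\theta_l\ne0$, for which the norm in question is $o(|\delta_l|)$. Along a subsequence, $Q_l\to Q$ uniformly, $\delta_l\to\delta$ and $\delta_l/|\delta_l|\to e$. The limit $Q$ satisfies (C4).

Apply (A.1) to $g=\phi(T_{\theta_l})\gamma(w)$, where $\phi\in C_c^\infty(-2,2)$ and $\gamma\in C_c^\infty(\mathbb R^k)$ are arbitrary subject to $\int\gamma\,d\nu_W=0$. The term in $q_l$ integrates to zero, so

$$
\int\gamma(w)G_l(\delta_l^Tw)\,d\nu_W=o(|\delta_l|),\qquad G_l(y)=\int\phi(t)Q_l(t+y)\,dt .
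$$

If $\delta\ne0$, then $\int\phi(t)Q(t+\delta^Tw)\,dt$ is constant in $w\in\mathcal W$ for every $\phi$. Comparing $w=0$ with the unit vectors shows that $Q(t+a)=Q(t)$ on $(-2,2)$ for each coordinate $a$ of $\delta$. This contradicts (C4).

If $\delta=0$, take $\gamma(w)=e^T(w-\bar w)$ on $\mathcal W$. The functions $G_l''$ are uniformly bounded, so Taylor expansion gives $\int\phi'Q=0$ for every $\phi$. Then $Q$ is constant on $(-2,2)$, which again contradicts (C4).

(b) We use two standard facts (van der Vaart and Wellner, 1996, Theorem 2.7.1 and Corollary 2.2.8). The log covering number of $\mathcal Q_s$ at radius $y$ in the supremum norm is at most $Cy^{-1/s}$. The expected supremum of a sub-Gaussian process that vanishes at one point is at most a constant times the integral of the square root of its log covering number.

Adding a $y^{1/s}$-net of $\Theta$ gives the same entropy bound for $\mathcal F$. Fix $\omega$ and consider the centred process $F\mapsto n^{-1}\sum_i\xi_iF(X_i)e^{\mathrm i\omega^TX_i}$. It is Lipschitz in the supremum norm. By Hoeffding's inequality, it is sub-Gaussian for the metric $Cn^{-1/2}\|F-F'\|_\infty$. Passing to an $n^{-s}$-net bounds its expected supremum by

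$$
Cn^{-s}+Cn^{-1/2}\int_{n^{-s}}^{2C_0}y^{-1/(2s)}\,dy\le Cr_n .
$$

Integrating over $\omega$ completes the proof. ∎

### A.2 Proof of Lemma 2

In parts (a) and (b), the indices $i,i'$ label the bins $[ib,(i+1)b)$, and $X,X'$ are the covariates of patients 1 and 2. By independence,

$$
ES=b\sum_i\lambda_i^2,\qquad \lambda_i=b^{-2}E[1\{N_1=i\}H_{12}].\tag{A.2}
$$

At most $C/b$ of the $\lambda_i$ are nonzero. By (3),

$$
E(R_1D_2-R_2D_1\mid X,X')=\rho(X)\rho(X')\{\tau(X)-\tau(X')\}+O(\varepsilon).
$$

The event that $X,X'\in\mathcal X$, $N_1=i$ and $|T_\theta(X)-T_\theta(X')|\le2b$ has probability at most $Cb^2$.

(a) When $\theta=\theta^*$, we have $|\tau(X)-\tau(X')|\le Cb^s$ on this event. Hence $|\lambda_i|\le C(b^s+\varepsilon)$, and (A.2) gives the claim.

(b) Take $\vartheta=\theta^*$, and put $\delta=\theta^*-\theta$ and $Q_i=Q(ib)$. Define the symmetric weights

$$
c_{ii'}=b^{-2}E\big[\rho(X)\rho(X')\,1\{X,X'\in\mathcal X,\ N_1=i,\ N_2=i',\ |T_\theta(X)-T_\theta(X')|\le2b\}\big].
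$$

Since $\tau(X)=Q_i+O(b^s)$ when $N_1=i$,

$$
\lambda_i=\sum_{i':\,\lfloor i'/m\rfloor-\lfloor i/m\rfloor=j}c_{ii'}(Q_i-Q_{i'})+O(b^s+\varepsilon).\tag{A.3}
$$

Let $V=\delta^T(W'-W)$, with $W,W'$ drawn independently from $\nu_W$. For bins inside $[-4,4]$, changing variables from $z$ to $T_\vartheta$ gives

$$
c_{ii'}\ge c\,P\{|V-(i'-i)b|\le b\}.\tag{A.4}
$$

*Choice of $m$ and $j$.* Let $\sigma$ and $\sigma'$ be the largest absolute coordinates of $\delta$ among the continuous and the binary covariates, respectively. An empty maximum is zero.

The binary part of $V$ equals $\sigma'$ with probability at least $4^{-k}$. If $\sigma>0$, the continuous part has density at least $c/\sigma$ on $[-\sigma/2,\sigma/2]$. Indeed, its largest term is triangular on $[-\sigma,\sigma]$, and the other terms sum to at most $\sigma/4$ in absolute value with probability at least $c$. So the law of $V$ dominates $c$ times the uniform law on $[\sigma'-\sigma/2,\sigma'+\sigma/2]$, read as a point mass when $\sigma=0$.

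Let $m=\max\{1,\lfloor\sigma/(8b)\rfloor\}$, and let $a=jmb$ be a multiple of $mb$ nearest to $\sigma'+\sigma/4$. For large $n$,

$$
mb\le1/4,\qquad \max(0,|\delta|_\infty/8-b)\le a\le2+b/2 .
$$

Consider any $y$ with $|y-a|\le(m-1)b$. If $\sigma\ge8b$, then $[y-b,y+b]\subset[\sigma'-\sigma/2,\sigma'+\sigma/2]$ and $\sigma\le16mb$. If $\sigma<8b$, then $y=a$, and $[y-b,y+b]$ contains every point within $\sigma/16$ of $\sigma'+\sigma/4$. In both cases $P(|V-y|\le b)\ge c/m$.

*A lower bound on each block.* Let $\mathcal I=\{lm,\dots,lm+m-1\}$ be a block of bins that meets $[-1,1]$, and let $\mathcal I'=\mathcal I+jm$. All these bins lie in $[-4,4]$. By (A.4), $c_{ii'}\ge c/m$ on $\mathcal I\times\mathcal I'$. For $i\in\mathcal I$ and $i'\in\mathcal I'$, put

$$
\ell_i=\sum_{i'\in\mathcal I'}c_{ii'}(Q_i-Q_{i'}),\qquad \ell'_{i'}=\sum_{i\in\mathcal I}c_{ii'}(Q_{i'}-Q_i).
$$

Let $\bar Q$ be the mean of $Q_{i'}$ over $\mathcal I'$. Then

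$$
\mathcal E:=\frac1m\sum_{\mathcal I\times\mathcal I'}(Q_i-Q_{i'})^2=\sum_{\mathcal I}(Q_i-\bar Q)^2+\sum_{\mathcal I'}(Q_{i'}-\bar Q)^2\ge\frac12\sum_{\mathcal I}(Q_{i+jm}-Q_i)^2 .
$$

Moreover,

$$
c\,\mathcal E\le\sum_{\mathcal I\times\mathcal I'}c_{ii'}(Q_i-Q_{i'})^2=\sum_{\mathcal I}\ell_i(Q_i-\bar Q)+\sum_{\mathcal I'}\ell'_{i'}(Q_{i'}-\bar Q).
$$

The Cauchy–Schwarz inequality now gives $\sum\ell_i^2+\sum(\ell'_{i'})^2\ge c\,\mathcal E$.

The numbers $\ell_i$ and $\ell'_{i'}$ are the leading terms of (A.3) for $j$ and $-j$. Summing over blocks and using (A.2) and (C3), we obtain

$$
ES(\theta;\theta^*,m,j)+ES(\theta;\theta^*,m,-j)\ge c\int_{-1}^1\{Q(t+a)-Q(t)\}^2dt-C(b^s+\varepsilon)^2 .
$$

Condition (C4) and the bounds on $a$ prove (b).

(c) Call two patients neighbours if both lie in $\mathcal X$ and their values of $T_\theta$, or of $T_\vartheta$, differ by at most $2b$. Given one patient, another is its neighbour with probability at most $Cb$. The summand $\kappa_{\mathbf i}$ of $S$ vanishes unless $i_2,i_1,i_3,i_4$ form a path of neighbours. Its absolute value is at most $C\max_{i\in\mathbf i}(1+|Y_i|)^2$.

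For even $q$, expand $E\{\sum_{\mathbf i}(\kappa_{\mathbf i}-E\kappa_{\mathbf i})\}^q$. Group the $q$ tuples in each term into clusters linked by shared indices. The expectation factorizes over clusters and vanishes if some cluster has only one tuple. So there are at most $q/2$ clusters.

Consider a cluster of $g$ tuples with $v\ge4$ distinct indices, and multiply out its centred product. If $g'$ factors are replaced by their means, each of these is $O(b^3)$. The remaining paths contain a forest with at least $v-1-3g'$ edges. By (C2), the cluster therefore contributes at most $(Cq)^{2g}b^{v-1}$. Its indices can be chosen in at most $n^v$ ways, and $n^vb^{v-1}\le n^4b^3$ because $nb\le1$.

There are at most $(4q)^{4q}$ patterns of coincident indices, and $n^4b^3\ge1$. Hence

$$
(E|S-ES|^q)^{1/q}\le Cq^6(n^4b^3)^{-1/2}=Cq^6b^{2s}.
$$

The number of statistics is polynomial in $n$, so taking $q\asymp\log n$ proves (c). ∎

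### A.3 Proof of Theorem 1

Let $s\ge1/4$. The weights $1/f(X_i)$ and $1/\{f(X_i)\pi_0(X_i)\}$ are feasible in the two balancing problems. Lemma 1(b) therefore gives $EI(v)+EI(v'A)\le Cr_n$.

Put $e_1=\|[v(R-D\tau)]\|_*$ and $e_2=\|M_2-\tau\nu\|_*$. The weights $v$ depend only on the covariates, and $v'$ only on the covariates and treatments. Using (3) and a conditional variance bound at each frequency, we get

$$
Ee_1\le C(n^{-1/2}+\varepsilon),\qquad Ee_2\le C(r_n+\varepsilon_\mu).
$$

Write $D=1+(D-\rho)+(\rho-1)$ and apply Lemma 1(b) conditionally on the covariates. This gives

$$
E\hat I\le C(r_n+\varepsilon_\pi).\tag{A.5}
$$

We always have $\|M_1-\tau\nu\|_*\le\hat I+e_1$. By (4),

$$
\|\hat M-M_1\|_*\le\hat I,\qquad \|\hat M-M_2\|_*=(\|M_1-M_2\|_*-\hat I)_+\le e_1+e_2 .
$$

Thus $\|\hat M-\tau\nu\|_*\le e_1+2\min(\hat I,e_2)$. Since $\tau\in\mathcal F$,

$$
E\|\{\hat q(T_{\hat\theta})-\tau\}\nu\|_*\le2E\|\hat M-\tau\nu\|_*\le C(r_n+\varepsilon),\tag{A.6}
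$$

and Lemma 1(a) gives the result.

Let $s<1/4$. Comparing the criterion (5) at $\hat\theta$ and $\theta^*$, Lemma 2(a) and (b) yield

$$
|\hat\theta-\theta^*|^2\le C(b^s+\varepsilon)^2+C\max|S-ES|.
$$

Take square roots and apply Lemma 2(c). Small $n$ are covered by enlarging $C$, since $\Theta$ is bounded. ∎

### A.4 Proof of Lemma 3

For $h=0,1$, let $V_h$ be the space of sequences with $y_i=y_{i+1}$ whenever $i\equiv h\pmod2$. Let $o$ be the indicator of the odd integers, and $1_i$ the indicator of $\{i\}$. Property (a) says that $m^0\in V_0$ and $m^1\in o+V_1$.

Put $\Lambda=\{1,\dots,K\}$. A *block* sequence or matrix is a bounded function of $p_\Lambda$ whose entries vanish outside $\Lambda$ or $\Lambda\times\Lambda$. Let $y^{(l)}$ denote $y$ with its entries and its arguments shifted by $lK$, and let $\operatorname{Per}(y)=\sum_{l\in\mathbb Z}y^{(l)}$. These shifts preserve $V_0$ and $V_1$ because $K$ is even.

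For sequences and matrices of functions of $p$, we use two relations:

- $y\simeq y'$ means that $E\{p_i(y_i-y'_i)F(p)\}=0$ for all $i$ and all polynomials $F$ of degree at most $K-2$.
- $\Sigma\equiv\Sigma'$ means that $E\{p_ip_j(\Sigma_{ij}-\Sigma'_{ij})F(p)\}=0$ for all $i,j$ and all affine $F$.

Suppose that $x\simeq x'$ and $y\simeq y'$, and that $(x,x')$ and $(y,y')$ depend on disjoint sets of the $p_i$. Then

$$
xy^T\equiv x'y'^T .\tag{A.7}
$$

To see this, write the difference of entries as $(x_i-x_i')y_j+x_i'(y_j-y_j')$. In each term, integrate first over the variables of the bracketed factor, and use $K-2\ge2$.

*Step 1: first moments.* We claim that for every block sequence $y$ there are block sequences $y^h\in V_h$ with $y^0-y^1\simeq y$.

Consider the linear map that sends $(y^0,y^1)$ to the numbers $E\{p_i(y_i^0-y_i^1)F\}$, where $i\in\Lambda$ and $F$ is a monomial in $p_\Lambda$ of degree at most $K-2$. It suffices to show that this map is onto. If it is not, there are polynomials $F_1,\dots,F_K$ of degree at most $K-2$, not all zero, such that

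$$
\sum_{i\in\Lambda}E\{p_iF_i(y^0_i-y^1_i)\}=0\quad\text{for all }y^0,y^1 .
$$

For $1\le i<K$ and any bounded $g$, the sequence $g(p_\Lambda)(1_i+1_{i+1})$ belongs to $V_0$ or $V_1$. Hence $p_iF_i=-p_{i+1}F_{i+1}$. So $p_1F_1$ is divisible by $p_1\cdots p_K$ and has degree less than $K$. It is therefore zero, and so are all the $F_i$, a contradiction.

*Step 2: a slowly decaying plateau.* The sequences $1\{i\le1\}\in V_0$ and $1\{i\le2\}\in V_1$ differ by a block sequence. Correcting them by Step 1 gives $\chi^h\in V_h$ with $\chi^0\simeq\chi^1$. Each $\chi^h$ depends only on $p_\Lambda$, equals one to the left of $\Lambda$, and equals zero to its right. Let $\Xi$ be the restriction of $\chi^0\chi^{0T}-\chi^1\chi^{1T}$ to $\Lambda\times\Lambda$. The discarded entries are equivalent to zero under $\equiv$.

For an integer $L\ge1$, put

$$
v^h=\frac1L\sum_{l=1}^L\big(\chi^{h(l)}-\chi^{h(-l)}\big)\in V_h .
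$$

These sequences have finite support, equal one on $\Lambda$, do not depend on $p_\Lambda$, and satisfy $v^0\simeq v^1$. By (A.7), products of distinct shifts cancel between $h=0$ and $h=1$. The $2L$ remaining terms give

$$
\operatorname{Per}(v^0v^{0T}-v^1v^{1T})\equiv\frac2L\operatorname{Per}(\Xi).\tag{A.8}
$$

*Step 3: second moments.* We claim that for every symmetric block matrix $\Sigma$ there are finitely many pairs $x_r^0\in V_0$, $x_r^1\in V_1$ with

$$
\sum_r\operatorname{Per}(x_r^0x_r^{0T}-x_r^1x_r^{1T})\equiv\operatorname{Per}(\Sigma).\tag{A.9}
$$

Here each $x_r^h$ is bounded, has finite support, and depends on finitely many $p_i$.

Write $S_{ij}(F)=E(p_ip_j\Sigma_{ij}F)$. Distinct monomials are linearly independent. So there are polynomials $G$ and $G_i$, $i\in\Lambda$, in $p_\Lambda$ such that, for all $i,j,l\in\Lambda$,

$$
EG=E(p_iG)=E(p_ip_jp_lG)=0,\qquad E(p_ip_jG)=-S_{ij}(1),
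$$

$$
E(p_iG_i)=E(p_ip_jG_i)=0,\qquad E(p_ip_jp_lG_i)=\tfrac12\{S_{ij}(p_l)+S_{il}(p_j)-S_{jl}(p_i)\}.
$$

The last prescription is consistent because it is symmetric in $(j,l)$. It follows that, for $i,j\in\Lambda$ and affine $F$,

$$
E\{p_ip_j(G_i+G_j-G)F\}=S_{ij}(F).\tag{A.10}
$$

By Step 1, choose block sequences $y^h\in V_h$ with $y^0-y^1\simeq(G_i-G)_{i\in\Lambda}$. For a constant $N$ with $N^2>2\sup|G|$, put

$$
x^0=(N^2+G)^{1/2}v^0+(N^2+G)^{-1/2}y^0,\qquad x^1=Nv^1+N^{-1}y^1 .
$$

Then

$$
x^0x^{0T}-x^1x^{1T}=N^2(v^0v^{0T}-v^1v^{1T})+\Omega+\frac{y^0y^{0T}}{N^2+G}-\frac{y^1y^{1T}}{N^2},
$$

where $\Omega=Gv^0v^{0T}+v^0y^{0T}+y^0v^{0T}-v^1y^{1T}-y^1v^{1T}$. We check that $\Omega\equiv\Sigma$.

- If $i,j\in\Lambda$, then $\Omega_{ij}$ is equivalent to $G_i+G_j-G$, and (A.10) applies.
- If $i\in\Lambda$ and $j\notin\Lambda$, then $\Omega_{ij}$ is equivalent to $G_iv_j^0$ by (A.7). Integrating over $p_\Lambda$ gives zero, since $p_iG_i$ is orthogonal to affine functions.
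- If $i,j\notin\Lambda$, then $\Omega_{ij}=Gv_i^0v_j^0$. This gives zero, since $G$ is orthogonal to affine functions.

Together with (A.8), this shows that (A.9) can be solved for the block matrix

$$
\Sigma+\frac{2N^2}{L}\,\Xi+\frac{y^0y^{0T}}{N^2+G}-\frac{y^1y^{1T}}{N^2}.
$$

This matrix tends to $\Sigma$ as first $L$ and then $N$ tend to infinity. Symmetric block matrices modulo $\equiv$ form a finite-dimensional space. The classes for which (A.9) is solvable form a convex cone in that space, and we have shown the cone to be dense. A dense convex subset of a finite-dimensional space is the whole space. This proves the claim.

*Step 4: assembly.* By Step 1, there are block sequences $a^0\in V_0$ and $a^1\in o1_\Lambda+V_1$ with $a^0\simeq a^1$. Let $g_j=1_{2j-1}+1_{2j}\in V_1$. Solve (A.9) for

$$
\Sigma=a^1a^{1T}-a^0a^{0T}+\sum_{j=1}^{K/2}g_jg_j^T .
$$

With independent fair signs $\epsilon_{rl}$, independent of everything else, define

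$$
m^0=\operatorname{Per}(a^0)+\sum_{r,l}\epsilon_{rl}x_r^{0(l)},\qquad
m^1=\operatorname{Per}(a^1)+\sum_{r,l}\epsilon_{rl}x_r^{1(l)}+\sum_{j\in\mathbb Z}\zeta_jg_j .
$$

Here $\zeta$ is any bounded sequence with mean zero and identity covariance given $p$. Property (a) holds by construction. Also $E(m^0\mid p)\simeq E(m^1\mid p)$. By (A.7) and (A.9), $E(m^0m^{0T}\mid p)\equiv E(m^1m^{1T}\mid p)$. This proves (c) for all monomials except those of the form $u_iu_{i'}u_{i''}$.

*Step 5: third moments.* First take the $\zeta_j$ to be independent fair signs, and put

$$
d_{ii'i''}=E(u_i^0u_{i'}^0u_{i''}^0)-E(u_i^1u_{i'}^1u_{i''}^1).
$$

These numbers are bounded. They vanish unless the three indices lie within a fixed distance $K'$ of each other. Otherwise both expectations factorize into moments that already agree.

Let $\mathbf j$ be the multiset $\{\lceil i/2\rceil,\lceil i'/2\rceil,\lceil i''/2\rceil\}$. If we give $\zeta$ the conditional third moments $\kappa_{\mathbf j}(p)$, then $E(u_i^1u_{i'}^1u_{i''}^1)$ increases by $E(p_ip_{i'}p_{i''}\kappa_{\mathbf j})$. Distinct multisets $\{i,i',i''\}$ with the same $\mathbf j$ give distinct monomials in at most six variables. We can therefore choose uniformly bounded polynomials $\kappa_{\mathbf j}$ in those variables so that the increase equals $d_{ii'i''}$. We take $\kappa_{\mathbf j}=0$ when $\mathbf j$ has diameter greater than $K'$.

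It remains to construct such a $\zeta$. For each $\mathbf j$ of diameter at most $K'$, start from the uniform law on a small centred cube in the coordinates that occur in $\mathbf j$. Add to its density a small multiple of the product Legendre polynomial with multi-degree $\mathbf j$. Among moments of order at most three, this changes only the one indexed by $\mathbf j$.

Now multiply the resulting vector by a constant $b_0$ with probability $b_0^{-2}$, and by zero otherwise. The first two moments are unchanged, and the third moments are multiplied by $b_0$. For one sufficiently large $b_0$, every value $\kappa_{\mathbf j}(p)$ is attained in this way.

Draw these vectors independently given $p$, and add them. If the cubes are small enough, every coordinate of the sum has variance at most one. Adding independent scaled signs raises the variances to one, which gives $\zeta$. Each $(p_i,m_i^h)$ is a bounded function of independent variables attached to sites within a fixed distance of $i$. So (b) holds. ∎

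### A.5 Proof of Theorem 2

Let $X$ be uniform on $\mathcal X$, and let $Y\in\{-1,1\}$ have conditional mean $A\tau(X)$. We use Le Cam's bound. If two priors fix values of $\theta_0$ at distance $\Delta$, and the resulting laws of the data are within $1/2$ in total variation, then the minimax risk is at least $\Delta/4$.

For $s\ge1/2$, take $Q(t)=t/10$, $\pi_0=1/2$ and $\theta_0\in\{0,cn^{-1/2}e_1\}$, where $e_1$ is the first unit vector. The Kullback–Leibler divergence is at most $Cc^2$, which proves this case.

Now let $s<1/2$. Put $b=n^{-4/(4s+3)}$ if $s<1/4$, and $b=n^{-1-\xi}$ otherwise. In both cases $n^4b^{3+4s}\le1$. Fix an even $K\ge4$ with $n^Kb^{K-1}\to0$. Let $M=\lfloor c_1b^{s-1}\rfloor$ and $\Delta=Mb$, where $c_1$ is a small constant. Then $M\to\infty$ and $\Delta\sim c_1b^s$.

*The priors.* Under hypothesis $h\in\{0,1\}$, draw $M$ independent copies of $(p,m^h)$ from Lemma 3, labelled $r=0,\dots,M-1$. For $j=r+lM$ and $w_1\in\{0,1\}$, let $(p_{j,w_1},m_{j,w_1})$ be entry $2l+w_1$ of copy $r$. The hat functions $\varphi_j(z)=(1-|z/b-j|)_+$ sum to one. Define

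$$
\tau(x)=\frac1{10}\Big\{z+\Delta\sum_jm_{j,w_1}\varphi_j(z)\Big\},\qquad
\pi_0(x)=p_{j,w_1}\,p_{j+1,w_1}\ \text{ for }jb\le z<(j+1)b .
$$

Let $Q(t)=\{t+\Delta\sum_jm_{j,0}\varphi_j(t)\}/10$. By Lemma 3(a), $m_{j,1}=m_{j,0}$ when $h=0$, and $m_{j,1}=1+m_{j+M,0}$ when $h=1$. Hence $\tau(x)=Q(z+h\Delta w_1)$, so that $\theta_0=h\Delta e_1$.

Conditions (C1) and (C2) hold because $f=1/10$, $\pi_0\in[1/4,9/16]$ and $|Y|=1$. For large $n$ we have $|Q|\le0.7$ on $[-6,6]$. The Hölder constant of $Q$ is at most $1.2+Cc_1$, so (C3) holds for small $c_1$. Finally,

$$
\int_{-1}^1\{Q(t+a)-Q(t)\}\,dt=\int_0^a\{Q(y+1)-Q(y-1)\}\,dy=a\{1/5+O(\Delta)\}.
$$

The Cauchy–Schwarz inequality gives (C4). Both priors are thus supported on $\mathcal P_s$.

*Distance between the mixtures.* The covariates have the same law under both hypotheses, and we condition on them. A patient with $jb\le z<(j+1)b$ uses the knots $j$ and $j+1$. Join two patients if they use knots that differ by $lM$, with $|l|$ at most the dependence range in Lemma 3(b). Under either mixture, the data of different connected components are independent.

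Given one patient, another is joined to it with probability at most $Cb$. Counting spanning trees, the expected number of components with at least $v$ patients is at most $Cn^vb^{v-1}$ for $v\le K$. In particular, with probability tending to one, every component has at most $K-1$ patients.

A patient contributes the likelihood factor $(1-\pi_0)/2$ if untreated, and $(\pi_0+Y\pi_0\tau)/2$ if treated. Suppressing $w_1$ and writing $u_j=p_jm_j$,

$$
10\,\pi_0\tau=z\,p_jp_{j+1}+\Delta\{\varphi_j(z)\,u_jp_{j+1}+\varphi_{j+1}(z)\,p_ju_{j+1}\}.
$$

The knots $j$ and $j+1$ belong to different copies. So each factor has degree at most one in the variables $(p,u)$ of each copy, and each occurrence of $u$ carries a factor $\Delta$.

Expand the likelihood of a component into monomials, and apply Lemma 3(c) copy by copy. A component with at most three patients has the same law under both mixtures. For a component with at most $K-1$ patients, the terms of degree zero and one in $u$ agree. Its outcome probabilities therefore differ by at most $C\Delta^2$. They are also bounded away from zero, so its Kullback–Leibler divergence is at most $C\Delta^4$.

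By Pinsker's and Jensen's inequalities, the total variation distance is at most

$$
Cn^Kb^{K-1}+C(n^4b^3\Delta^4)^{1/2}\le o(1)+Cc_1^2 .
$$

The constant $C$ does not depend on $c_1$, so this is below $1/2$ for small $c_1$. The minimax risk is then at least $\Delta/4\ge cb^s$. ∎

### A.6 Proof of Theorem 3

We first show that the choice of $(B,Y^*)$ is correct with probability tending to one. If $\pi_{\eta_0}=\pi_0$ almost everywhere on $\mathcal X$, then $\hat I=O_p(n^{-1/2})$ by (A.5).

Otherwise, note that $1\in\mathcal F$ and $I(v)=o_p(1)$. By (A.1), $n^{-1}\sum v_i\gamma(X_i)\to\int\gamma\,d\nu$ in probability for every smooth $\gamma$. The weights are bounded, so approximation in $L_1(\nu)$ extends this to bounded measurable $\gamma$. Consequently

$$
n^{-1}\sum_iv_iD_i\gamma(X_i)\to\int\gamma\,(\pi_0/\pi_{\eta_0})\,d\nu .
$$

For some smooth $\gamma$ this limit differs from $\int\gamma\,d\nu$. By (A.1), $\hat I$ then stays away from zero. In either case, with $Y^*$ evaluated at $\eta_0$,

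$$
E\{B(Y^*-\tau)\mid X,B\}=0\quad\text{on }\mathcal X.\tag{A.11}
$$

Next apply (A.1) and (A.6) to a smooth nonnegative bump of radius $h$ and $\nu$-integral one, centred at any point of $\mathcal X$. This gives $\|\hat F-\tau\|_\infty\le Ch^s+h^{-C}O_p(n^{-1/2})$. Taking $h$ to be a small negative power of $n$, we get $\|\hat F-\tau\|_\infty=o_p(1/\log n)$. Setting $w=0$ shows that $\hat J\to J$ in probability.

The criterion (6) is $o_p(1)$ at $u_i=u^*(X_i)$. For its first term, histograms are $L_1$-consistent for every density when the cell side tends to zero and $n$ times the cell volume tends to infinity (Devroye and Györfi, 1985). For its second term, the entropy bound of Section A.1 gives the expectation bound $C\int_0^{C/\log n}y^{-1/(2s)}dy\to0$.

So both terms of (6) are $o_p(1)$ at the minimizer $u$. Taking $F=\tau$ gives

$$
\frac1n\sum_iu_iB_i\{\hat g(\tau-\hat F)\}(X_i)=\int\hat g(\tau-\hat F)\,d\nu+o_p(n^{-1/2})=J(\theta_0-\hat\theta)+o_p(n^{-1/2}).
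$$

The last equality uses $\int\hat g\hat F\,d\nu=0$, Theorem 1, and a Taylor expansion of the smooth function $y\mapsto\int\phi(t)Q(t+y)\,dt$.

The weights depend on the third sample only through the pairs $(X_i,B_i)$. Also, $u_i\hat g(X_i)-u^*(X_i)g(X_i)$ tends to zero in empirical mean square. By (A.11), a conditional variance bound and a Taylor expansion in $\eta$,

$$
\frac1n\sum_iu_iB_i\hat g(X_i)\{Y_i^*(\hat\eta)-\tau(X_i)\}
=\frac1n\sum_i(u^*g)(X_i)B_i\{Y_i^*(\eta_0)-\tau(X_i)\}+\Gamma(\hat\eta-\eta_0)+o_p(n^{-1/2}).
$$

Insert the last two displays into (7). The two leading terms come from independent samples, so the central limit theorem completes the proof. ∎

### A.7 Proof of Theorem 4

By Theorem 1, $|\hat\theta-\theta_0|+\varepsilon\le h^\alpha$ with probability tending to one. Condition on the first two samples and work on this event.

For a cell $\mathcal C$, let $g_i$ be the vector of monomials of degree less than $\alpha$ in $\hat T_i$, after rescaling $\mathcal C$ to $[0,1]$. Set $g_i=0$ if $\hat T_i\notin\mathcal C$. Let $P_{\mathcal C}$ be the Taylor polynomial of $Q$ of the same degree at the left end of $\mathcal C$.

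The matrix $(nh)^{-1}\sum_ig_ig_i^TD_i$ has an expectation whose eigenvalues are bounded below. Its entries have variance $O\{(nh)^{-1}\}$. Since $nh^2\to\infty$, these matrices have uniformly bounded inverses over all cells with probability tending to one. On that event,

$$
\sup_{\mathcal C}|\hat Q-Q|\le C(|U_{\mathcal C}|+h^\alpha),\qquad U_{\mathcal C}=\frac1{nh}\sum_ig_i\{R_i-D_iP_{\mathcal C}(\hat T_i)\}.
$$

By (3), $U_{\mathcal C}$ has mean $O(h^\alpha)$ and variance $O\{(nh)^{-1}\}$. Hence $E|U_{\mathcal C}|^2\le Ch^{2\alpha}$.

On $\mathcal J$ we have $|Q(t)|\ge c|t-t_0|$. A sign error in a cell at distance at least $lh$ from $t_0$, with $l\ge1$, therefore has probability at most $Ch^{2\alpha-2}/l^2$. The sum of these probabilities tends to zero. In the at most three remaining cells, a sign error at $t$ forces $|t-t_0|\le C\sup_{\mathcal C}|\hat Q-Q|=O_p(h^\alpha)$. This proves the theorem.

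For optimality over a Hölder ball of order $\alpha$, take $X$ and $Y$ as in Section A.5, with $\theta_0=0$ and $\pi_0=1/2$. Compare the links $t/10$ and $t/10+ch^\alpha\varphi(t/h)$, where $\varphi$ is a smooth bump equal to one near zero. Their roots differ by a constant multiple of $h^\alpha$. The Kullback–Leibler divergence is at most $Cc^2nh^{2\alpha+1}=O(c^2)$, so Le Cam's bound applies. ∎
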